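# Quasi-Polynomial Algorithms and Lower Bounds for Combined-Cycle Units with Quadratic Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A thermal unit with ramping limits, min-up/-down times and convex quadratic costs can be scheduled in polynomial time, and its convex hull has a conic formulation of polynomial size. We study both questions for the edge-based model of a combined-cycle unit over $T$ periods. For every fixed state transition graph, we give an exact self-scheduling algorithm that takes time $T^{O(\log T)}$, up to a polynomial factor, and polynomial time if the cost curves are time-invariant.

Our lower bounds apply to every unit with two mutually adjacent configurations that have positive ramping limits, output ranges overlapping by seven ramping steps, and at least one strictly convex cost curve. They require the min-up/-down time $L$ of one turbine to grow with $T$. With time-varying cost curves, time $T^{o(\log T)}$ is impossible under the exponential time hypothesis. Without any complexity assumption, every semidefinite formulation of the convex hull has size $T^{\Omega(\log L)}$ when $(\log T)^4\le L\le T^{1/4}$. We also bound the size of high-accuracy relaxations.

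**Key words:** OR in Energy, Combined-Cycle Units, Unit Commitment, Convex Hull, Extended Formulations, Computational Complexity.

## 1 Introduction

Gas-fired combined-cycle units supply a large share of the electricity traded in wholesale markets. Such a unit consists of combustion turbines (CTs) and steam turbines (STs). It operates in one of several configurations, depending on which turbines are online. Two objects attached to a single unit matter to a market operator. Its self-scheduling problem is the subproblem in Lagrangian methods for unit commitment. Its convex hull is the strongest formulation of the unit, and is also the basis of convex hull pricing [14].

For a traditional thermal unit, both objects are well understood. Rajan and Takriti [22] described the min-up/-down time polytope. Frangioni and Gentile [10] solved the self-scheduling problem with ramping limits and quadratic costs in $O(T^3)$ time. Guan, Pan and Zhou [12] derived extended formulations by dynamic programming, and Bacci et al. [1] obtained a polynomial-size description of the convex hull with nonlinear costs. For quadratic costs this description uses second-order cones. These can be approximated to accuracy $\varepsilon$ by $O(\log(1/\varepsilon))$ linear constraints each [3]; see [17] for an application to unit commitment.

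Less is known for combined-cycle units. Tight configuration-based and hybrid models appear in [18] and [5], and transition ramping is treated in [15]. The edge-based model of Fan and Guan [7] tracks every turbine. Fan, Pan and Guan [8] strengthened its min-up/-down time constraints and derived ramping inequalities that define facets of two-period projections of its convex hull. Their work raises the question of whether this strengthening can be completed to a compact exact formulation, with a polynomial algorithm to match.

We show that it cannot be completed in general, even when only one turbine has to switch. Call a unit *ramp-coupled* if it has two mutually adjacent configurations with positive ramping limits, sufficiently overlapping output ranges, and at least one strictly convex cost curve (Definition 1). Our contributions are as follows.

1. For every fixed state transition graph, we solve the self-scheduling problem with convex quadratic costs exactly in time $T^{O(\log T)}$, up to a polynomial factor. The time is polynomial for time-invariant cost curves and arbitrary prices (Theorem 1).
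2. We show that the exponent $\log T$ is optimal under the exponential time hypothesis (ETH). This holds for every ramp-coupled unit, when the min-up/-down time $L$ of one turbine and time-varying cost curves belong to the input (Theorem 2).
3. For every ramp-coupled unit and $(\log T)^4\le L\le T^{1/4}$, we prove that every semidefinite formulation of the convex hull has size $T^{\Omega(\log L)}$. We also show that, for $L=\lfloor T^{1/4}\rfloor$ and a range of small errors $\varepsilon$, the smallest relaxation with error $\varepsilon$ has size $(1/\varepsilon)^{\Theta(1)}$ (Theorem 3 and Proposition 8).

The difference from a thermal unit has a physical explanation. A shut-down fixes the output of a thermal unit at zero and separates the past from the future. A change of configuration does not, so one real number can be carried through many switching decisions.

Our methods draw on parametric shortest paths. The algorithm uses Gusfield's halving argument [13], which was applied to nonlinear path problems in [20] and extended to polynomial weights in [11]. The reflected recursion in our lower bound is inspired by Carstensen [4], Mulmuley and Shah [19], and the planar construction of Gajjar and Radhakrishnan [11]. Its reuse of an occupied register resembles [2]. The constructions in [4, 11, 19] produce many breakpoints, which alone implies neither hardness nor large formulations. We need many *exactly tied* schedules from which arbitrary pairwise constraints can be read. Theorem 3 then uses a recent lower bound of Pelleriti and Pokutta [21] for stable sets.

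Section 2 states the model, Section 3 gives the algorithm, and Section 4 proves the lower bounds. Section 5 concludes.

## 2 The Edge-Based Formulation with Quadratic Costs

We follow the model of [7, 8]. Let $\mathcal U$ be the set of turbines and $(\mathcal C,\mathcal A)$ the state transition graph. Each configuration $k\in\mathcal C$ is a subset of $\mathcal U$, has a self-loop, and has an output range $[\underline P_k,\bar P_k]\subseteq[0,\bar P]$. The arc from $k$ to $k'$ is denoted by $a(k,k')$. Each arc $a$ has ramping limits $\mathrm{RU}^a,\mathrm{RD}^a\ge0$.

Turbine $i$ starts up on the arcs in $\mathcal A_i^{\rm su}$ and shuts down on those in $\mathcal A_i^{\rm sd}$. It has min-up/-down times $T^i_{\rm mu},T^i_{\rm md}$ and a shut-down cost. Its start-up cost depends on the time spent offline and is constant once that time reaches $T^i_{\rm c}$. Let $L\ge2$ be an upper bound on all these time parameters.

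The generation cost in configuration $k$ and period $t$ is
$$\phi_t^k(p)=q_t^kp^2+b_t^kp+c_t^k,\qquad q_t^k\ge0 .$$
All data are rational, $T\ge2$, and logarithms are to base two. The initial configuration $k_0$ is given, and every turbine has held its initial status for at least $L$ periods.

The binary variable $z_t^a$ indicates the arc used to enter period $t$, and $p_t^k$ is the output in configuration $k$. We abbreviate $p_t=\sum_kp_t^k$ and $e_t^k=\sum_{a\text{ enters }k}z_t^a$, and we let $e_0$ indicate $k_0$. A self-loop both enters and leaves its configuration. The constraints are

$$\sum_{a\in\mathcal A}z_t^a=1,\qquad \sum_{a\text{ leaves }k}z_t^a=e_{t-1}^k,\qquad\forall k,\forall t,\tag{1}$$

$$\sum_{\tau=t-T^i_{\rm mu}+1}^{t}\ \sum_{a\in\mathcal A_i^{\rm su}}z_\tau^a\le\sum_{k\ni i}e_t^k,\qquad \sum_{\tau=t-T^i_{\rm md}+1}^{t}\ \sum_{a\in\mathcal A_i^{\rm sd}}z_\tau^a\le\sum_{k\not\ni i}e_t^k,\qquad\forall i,\forall t,\tag{2}$$

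$$\underline P_ke_t^k\le p_t^k\le\bar P_ke_t^k,\qquad\forall k,\forall t,\tag{3}$$

$$-\sum_{a}\mathrm{RD}^az_{t+1}^a\le p_{t+1}-p_t\le\sum_a\mathrm{RU}^az_{t+1}^a,\qquad 1\le t<T,\tag{4}$$

$$\Theta\ge \mathrm{SC}(z)+\sum_t\sum_k\big(q_t^k(p_t^k)^2+b_t^kp_t^k+c_t^ke_t^k\big).\tag{5}$$

Constraints (1) make the *commitment* $z$ a walk $k_0,k_1,\dots,k_T$. Constraints (2), with terms $\tau<1$ omitted, are the min-up/-down time constraints. Constraints (3) and (4) are the capacity and ramping constraints. Both (2) and (4) are in the tightened form of [8]. In (5), $\mathrm{SC}(z)$ is the total start-up and shut-down cost.

Let $\mathcal Q$ be the set of points $(z,(p_t^k),\Theta)$ with binary $z$ that satisfy (1)–(5). Given prices $\lambda_t$, the *self-scheduling problem* is to minimize $\Theta-\sum_t\lambda_tp_t$ over $\mathcal Q$.

A *semidefinite formulation* of a set represents it as an affine image of the solutions of linear equations and one linear matrix inequality. Its *size* is the order of the matrix. This covers linear and second-order cone formulations, with size equal to the number of inequalities plus the total dimension of the cones. An *$\varepsilon$-relaxation* is a set $\mathcal K\supseteq\mathcal Q$ such that $\inf_{\mathcal K}f\ge\inf_{\mathcal Q}f-\varepsilon$ for every linear function $f$ with coefficients in $[-1,1]$.

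**Definition 1.** A unit with time-invariant cost curves $\phi^k(p)=q^kp^2+b^kp+c^k$ is *ramp-coupled* if it has configurations $\alpha\ne\beta$ with the following properties.

- (A1) The arcs $a(\alpha,\beta)$ and $a(\beta,\alpha)$ exist. The ramping limits of these arcs and of the two self-loops are positive. Let $R$ be the largest of these eight limits.
- (A2) The output ranges of $\alpha$ and $\beta$ share an interval $[P_0-R,P_0+6R]$.
- (A3) $q^\alpha+q^\beta>0$.

For such a unit, choose a turbine whose status differs in $\alpha$ and $\beta$. We write $\mathcal Q(T,L)$ for the set $\mathcal Q$ with $k_0=\alpha$ and with both minimum times of this turbine set to $L$.

**Remark 1.** One CT and one ST suffice, with $\alpha=\{\mathrm{CT}\}$ and $\beta=\{\mathrm{CT},\mathrm{ST}\}$. A thermal unit is not ramp-coupled, because its offline state has zero output and (A2) fails.

## 3 An Exact Algorithm

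In this section we restrict the outputs to a finite set and then solve a shortest path problem. The same plan is used for thermal units with piecewise linear costs in [12].

A *state* consists of a configuration and, for each turbine, the number of periods spent in its current status, capped at $L$. The number of reachable states is
$$W\le|\mathcal C|\min\{L,T+1\}^{|\mathcal U|}.$$
Commitments satisfying (1)–(2) correspond to walks on states, and $\mathrm{SC}(z)$ is a sum of costs of state transitions.

Let $\Omega$ be the set of numbers in $[-\bar P,\bar P]$ that are sums of at most $T$ terms from $\{\mathrm{RU}^a,-\mathrm{RD}^a:a\in\mathcal A\}$. Its size is $\rho\le(T+1)^{2|\mathcal A|}$. The finite set
$$\mathcal E=\{\underline P_k-o,\ \bar P_k-o:\ k\in\mathcal C,\ o\in\Omega\}$$
cuts the real line into open intervals, which we call *cells*.

For each cell $I$ we define a layered graph. Its nodes are the triples $(t,s,o)$ of a period, a state and an offset $o\in\Omega$ such that $x+o$ lies in the output range of $s$ for $x\in I$. This condition does not depend on the choice of $x\in I$. An arc joins $(t,s,o)$ to $(t+1,s',o')$ if $s\to s'$ is a state transition, with underlying arc $a$, and $o'-o\in\{\mathrm{RU}^a,-\mathrm{RD}^a\}$.

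A node $(t,s,o)$ with configuration $k$ has cost $\phi_t^k(x+o)-\lambda_t(x+o)$. The *weight* of a path is the sum of its node costs and transition costs. It is a convex polynomial in $x$ of degree at most two.

**Proposition 1.** *For each cell and each pair of nodes, there is a list of at most $(4W\rho)^{\lceil\log T\rceil}$ path weights whose pointwise minimum equals the minimum over all paths between these nodes. All lists can be computed in time $(4W\rho)^{O(\log T)}$ times a polynomial in the input length.*

*Proof.* Let $r_h$ be the largest list needed for nodes at most $2^h$ layers apart, so $r_0\le1$. Two distinct quadratics meet at most twice. Hence the lower envelope of $r$ quadratics has at most $2r-1$ pieces [23].

Split a path at its middle layer, which has at most $W\rho$ nodes. For a fixed middle node, add the envelopes of the two halves and subtract the cost of the shared node. The result has at most $4r_h$ pieces, each of which is a path weight. Thus $r_{h+1}\le4W\rho\,r_h$.

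This recursion also computes the lists. The coefficients have polynomial length, and the breakpoints are roots of rational quadratics, which can be compared exactly in polynomial time. □

Let $\mathcal X$ consist of $\mathcal E$ and the minimizers of all strictly convex members of these lists.

**Proposition 2.** *The self-scheduling problem has an optimal solution with $p_t\in\mathcal X+\Omega$ for all $t$.*

*Proof.* The optimal output vectors form a nonempty compact set. Choose an optimal solution for which $(p_1,\dots,p_T)$ is lexicographically smallest.

Consider a maximal block $t_1,\dots,t_2$ of periods in which consecutive periods are linked by a tight inequality (4). Put $x=p_{t_1}$. Then $p_t-x\in\Omega$ throughout the block, so it suffices to show that $x\in\mathcal X$.

*Case 1:* $x\in\mathcal E$. There is nothing to prove.

*Case 2:* $x$ lies in a cell $I$. The block is a path in the graph of $I$. Take a listed weight $f$, for the same two end nodes, that is smallest at $x$. Replace the block by the path of $f$, and replace $x$ by a nearby $x'\in I$.

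The end states are unchanged, and the ramping constraints at the boundaries of the block were strict. So the new schedule is feasible when $x'$ is close to $x$. By optimality,
$$f(x')\ge\text{old cost of the block}\ge f(x).$$
Thus $x$ is a local minimizer of $f$, and $f(x)$ equals the old cost. If $f$ were constant, a choice $x'<x$ would give a lexicographically smaller optimum. Therefore $f$ is strictly convex and $x\in\mathcal X$. □

**Theorem 1.** *Fix the state transition graph. Up to a factor polynomial in the input length, the self-scheduling problem can be solved exactly*

- *(a) in time $T^{O(\log T)}$;*
- *(b) in time $T^{O(\log L)}$, if the output ranges and ramping limits are also fixed;*
- *(c) in time $T^{O(1)}$, if $q_t^k$ and $b_t^k$ do not depend on $t$, or if all $q_t^k$ are zero.*

*Proof.* By Proposition 2, the problem is a shortest path problem on triples of a period, a state and an output in $\mathcal X+\Omega$. Part (a) follows from Proposition 1, since $W\rho=T^{O(1)}$. In part (b), the offsets lie in a bounded part of a fixed rational lattice. Thus $\rho=O(1)$ and $W=L^{O(1)}$.

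For part (c) we do not compute the lists. If all $q_t^k$ vanish, then $\mathcal X=\mathcal E$. In the time-invariant case, a strictly convex path weight on periods $t_1,\dots,t_2$ has the minimizer
$$\frac{\sum_{t=t_1}^{t_2}\lambda_t-\sum_k(b^kn_k+2q^kO_k)}{2\sum_kq^kn_k}.$$
Here $n_k$ is the number of nodes of the path with configuration $k$, and $O_k$ is the sum of their offsets. There are at most $T+1$ choices for each $n_k$ and at most $(T^2+1)^{2|\mathcal A|}$ for each $O_k$. Together with $\mathcal E$, these choices give a superset of $\mathcal X$ of polynomial size. □

## 4 Lower Bounds

Throughout this section we fix a ramp-coupled unit, on which all constants may depend. Our goal is to store $\ell$ labels $u_1,\dots,u_\ell\in\{0,\dots,N-1\}$ in one output level, so that every pair of labels can be read from a switching time.

We first define two constants. For $k\in\{\alpha,\beta\}$, let $\mathrm{RU}_k,\mathrm{RD}_k$ be the limits of the self-loop, and put
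$$\gamma_k(o)=\begin{cases}o+\mathrm{RU}_k,&o<\mathrm{RD}_k,\\ o-\mathrm{RD}_k,&o\ge\mathrm{RD}_k.\end{cases}$$
On $\mathcal I_k=[0,\mathrm{RU}_k+\mathrm{RD}_k)\subseteq[0,2R)$, this map is a rational rotation. Let $\kappa$ be a common period of the two rotations. An orbit that starts in $(-R,3R)$ stays there, and it enters $\mathcal I_k$ within a constant number $n_0$ of steps.

For integers $\ell,N\ge2$, we put $Y=2\ell^2N^2$ and assume
$$L\ge C_0Y,\qquad T\ge C_0\,2^\ell\,YL,\tag{6}$$
where $C_0$ is a sufficiently large integer constant.

### 4.1 A Quadratic Function with Many Minimizers

Let $m=2^\ell-1$. Write each *step* $g\in\{1,\dots,m\}$ as $g=2^{j-1}(2s+1)$. Its *level* is $\nu(g)=j$ and its *sign* is $\sigma_g=(-1)^s$. Level $j$ has $2^{\ell-j}$ steps, whose signs alternate starting with $+1$.

Let $S_g$ be the set of levels that occur an odd number of times among steps $1,\dots,g$. The sequence $S_0,\dots,S_m$ is the reflected Gray code, so it lists every subset of $\{1,\dots,\ell\}$ once. We use the following reflection property:
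$$\text{if }0<s<2^{\nu(g)-1},\text{ then steps }g-s\text{ and }g+s\text{ have equal levels and opposite signs.}\tag{7}$$
To see this, write $s=2^{i-1}s'$ with $s'$ odd. Then $g\pm s=2^{i-1}(g'\pm s')$ with $g'$ even, and the odd numbers $g'\pm s'$ differ by $2$ modulo $4$.

We consider integer vectors $y=(y_0,\dots,y_m)$ with $y_g\in\mathcal Y_g$, where
$$\mathcal Y_g=\begin{cases}\{0\},&g=0,\\ (1+2Nj)\cdot\{0,\dots,N-1\},&S_g=\{j\},\\ \{0,\dots,Y\},&\text{otherwise.}\end{cases}$$
Each label vector $u$ gives such a vector $y(u)$, namely
$$y_g(u)=\sum_{j\in S_g}(1+2Nj)\,u_j\le Y.\tag{8}$$

For any $y$, put $\delta_g=\sigma_g(y_g-y_{g-1})$. Call a level *uniform* if $\delta_g$ is the same on all its steps. If all levels are uniform, with values $d_j$, then $y_g=\sum_{j\in S_g}d_j$. By the choice of the sets $\mathcal Y_g$, all levels are therefore uniform exactly when $y=y(u)$ for some $u$.

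For $i<\nu(g)$, let $g^\pm=g\pm2^{i-1}$ be the nearest steps of level $i$, and define
$$\pi_{g,i}=\sigma_g\big(\delta_{g^+}\,y_{g^+-1}-\delta_{g^-}\,y_{g^-}\big).$$
This expression will stand in for the product of two distant increments, although each of its terms involves only adjacent coordinates. Put
$$B=2^{\ell+3}\ell^2Y^2,\qquad B_j=B^{\ell-j},\qquad \omega_g=(B/2)^{\ell-\nu(g)},\qquad X(y)=\sum_g\omega_g\delta_g,$$
and
$$H(y,x)=x^2-2xX(y)+\sum_g\omega_gB_{\nu(g)}\delta_g^2+2\sum_g\sum_{i<\nu(g)}\omega_gB_i\,\pi_{g,i}.\tag{9}$$

**Proposition 3.** *The function $H$ has the following properties.*

- *(a) If $y=y(u)$, then $H(y,x)=(x-X(y))^2$ and $0\le X(y)\le B^\ell$.*
- *(b) For every other $y\in\prod_g\mathcal Y_g$ and every real $x$, we have $H(y,x)\ge1$.*
- *(c) The only monomials of $H$ that contain two different coordinates of $y$ are $-K_gy_{g-1}y_g$, $g=1,\dots,m$, and each $K_g$ is a positive integer.*

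*Proof.* Let $\bar d_j$ and $\mathrm{Var}_j$ be the mean and variance of $\delta_g$ over the steps of level $j$. The weights $\omega_g$ on level $j$ are equal and sum to $B_j$, so $X(y)=\sum_jB_j\bar d_j$. Expanding $X(y)^2$ gives
$$H=(x-X(y))^2+\sum_jB_j^2\,\mathrm{Var}_j+2\sum_g\sum_{i<\nu(g)}\omega_gB_i\big(\pi_{g,i}-\delta_g\bar d_i\big).\tag{10}$$

Suppose that levels $1,\dots,i$ are uniform and $i<\nu(g)$. Apart from $g$, all steps strictly between $g^-$ and $g^+$ have level below $i$. By (7), their contributions to $y$ cancel in pairs. Hence $y_{g^+-1}-y_{g^-}=\sigma_g\delta_g$. Since $\delta_{g^+}=\delta_{g^-}=\bar d_i$, we obtain
$$\pi_{g,i}=\delta_g\bar d_i.\tag{11}$$

*Case 1: all levels are uniform.* Both sums in (10) vanish. Also $0\le X(y)\le\ell YB^{\ell-1}\le B^\ell$. This proves (a).

*Case 2: the lowest nonuniform level is $h$.* Level $\ell$ has only one step, so $h<\ell$. Among the $n=2^{\ell-h}$ integers $\delta_g$ on level $h$, at least $n-1$ pairs differ. Therefore
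$$\mathrm{Var}_h\ge(n-1)/n^2\ge2^{-\ell}.$$
By (11), the terms with $i<h$ in the last sum of (10) vanish. For the others, $|\pi_{g,i}-\delta_g\bar d_i|\le3Y^2$. Their total contribution is, in absolute value, at most
$$6Y^2\sum_{h\le i<j\le\ell}B_iB_j\le\frac{3\ell^2Y^2B_h^2}{B}=\tfrac38\,2^{-\ell}B_h^2.$$
Thus $H\ge\tfrac58\,2^{-\ell}B_h^2\ge1$, because $B_h\ge B$. This proves (b).

For (c), formula (9) shows that only adjacent coordinates of $y$ are multiplied. Let $g$ be a step of level $i$. Its term $\omega_gB_i\delta_g^2$ contributes $-2\omega_gB_i$ to the coefficient of $y_{g-1}y_g$. The only other contributions come from $\pi_{g',i}$ with $g'=g\pm2^{i-1}$. Each has absolute value $2\omega_{g'}B_i$, and $\omega_{g'}\le2\omega_g/B$. Hence $K_g\ge2\omega_gB_i(1-4/B)>0$. □

### 4.2 Min-up/-down Time Constraints

Minimum times only impose order relations on switching times. We first show that order relations can produce the products in Proposition 3(c). This is an instance of the familiar representation of Monge matrices by paths in a grid.

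We define a sequence of $M=m(Y+1)+1$ integer variables, each with its own domain and cost.

- For $g=0,\dots,m$, the *main variable* $g$ takes a value $g(Y+1)+y_g$ with $y_g\in\mathcal Y_g$. Its cost consists of the monomials of $H$ that contain $y_g$ and no other coordinate of $y$. If $g<m$, we add $-K_{g+1}Yy_g$.
- Between main variables $g-1$ and $g$ there are $Y$ *auxiliary variables*, indexed by $\theta=Y,Y-1,\dots,1$ in this order. Variable $\theta$ takes either a *low* value $(g-1)(Y+1)+s$ with $0\le s\le Y$, at cost $K_gs$, or a *high* value $g(Y+1)+s$ with $\theta\le s\le Y$, at cost $0$.

Call the variables $v_1,\dots,v_M$ in order, and their domains $V_1,\dots,V_M$. The cost of $v_j$ has the form $f_j(v_j)+x\tilde f_j(v_j)$, where the values of $f_j$ and $\tilde f_j$ are integers of size $B^{O(\ell)}$. A *chain* is a vector $v\in\prod_jV_j$ with $v_1\le\dots\le v_M$. Put
$$G(v,x)=x^2+\sum_{j=1}^M\big(f_j(v_j)+x\tilde f_j(v_j)\big).$$

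**Proposition 4.** *If the main variables of a chain $v$ define the vector $y$, then $G(v,x)\ge H(y,x)$ for all $x$. Every $y\in\prod_g\mathcal Y_g$ extends to a chain for which equality holds for all $x$.*

*Proof.* Consider the auxiliary variables between main variables $g-1$ and $g$. Those with $\theta>y_g$ cannot be high, since they would exceed main variable $g$. They are therefore low, with $s\ge y_{g-1}$. All other auxiliary costs are nonnegative, so the total is at least $K_gy_{g-1}(Y-y_g)$.

This bound is attained by copying main variable $g-1$ when $\theta>y_g$ and main variable $g$ otherwise. Adding the term $-K_gYy_{g-1}$ leaves $-K_gy_{g-1}y_g$. □

We now turn chains into commitments. The unit *switches at time $t$* if $k_t\ne k_{t+1}$. Let $L'=\kappa\lceil L/\kappa\rceil$. A commitment *encodes* the chain $v$ if it starts in $\alpha$, alternates between $\alpha$ and $\beta$, and switches exactly at the times
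$$s_i=iL'+\kappa\,v_{\lceil i/2\rceil},\qquad i=1,\dots,2M.$$

Put $\underline v_j=g(Y+1)$ if $v_j$ is main variable $g$ or one of the auxiliary variables directly following it. These numbers are nondecreasing, and $V_j\subseteq[\underline v_j,\underline v_j+2Y+1]$. *Window* $i$ consists of the times $\tau_i\le t<\tau_i'$, where
$$\tau_i=iL'+\kappa\,\underline v_{\lceil i/2\rceil},\qquad\tau_i'=\tau_i+\kappa(2Y+2).$$
The times in $iL'+\kappa V_{\lceil i/2\rceil}$ are the *permitted times* of this window. By (6),
$$\tau_i'-\tau_i\le L,\qquad\tau_{i+1}-\tau_i'\ge n_0,\qquad\tau'_{2M}\le T.$$

**Proposition 5.** *Every commitment that encodes a chain satisfies (1)–(2) and spends exactly $ML'$ periods in $\beta$. All these commitments have the same cost $\mathrm{SC}(z)=\mathrm{SC}_0$. There is an affine function $D$ of the variables $e_t^k$ that is zero on them and at least one on every other commitment satisfying (1)–(2).*

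*Proof.* Since $L\le L'<L+\kappa$, any integers $r,r'$ satisfy
$$\big((i+1)L'+\kappa r'\big)-\big(iL'+\kappa r\big)\ge L\iff r'\ge r.\tag{12}$$
Thus the switches of an encoding commitment are at least $L$ periods apart. It follows that (2) holds and that every start-up is cold. Each of the $M$ stays in $\beta$ lasts $L'$ periods. This proves the first two claims.

In periods $\tau_i<t<\tau_i'$, we allow both $\alpha$ and $\beta$. In any other period $t$, we allow only $\alpha$ if the number of indices $i$ with $\tau_i'\le t$ is even, and only $\beta$ otherwise. Let $D_1$ be the sum of $e_t^k$ over all pairs $(t,k)$ that are not allowed.

Suppose that $D_1=0$. Then the unit switches only within windows, and at least once in each. By (2), it switches exactly once in each. Let $k(i)$ be the configuration entered in window $i$. Within that window, $e_{t+1}^{k(i)}-e_t^{k(i)}$ indicates a switch at time $t$. Let $D_2$ be the sum of these differences over all window times that are not permitted. Then $D_1=0$ implies $D_2\ge0$.

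Suppose that $D_1=D_2=0$. The switching times are $iL'+\kappa r_i$ with $r_i\in V_{\lceil i/2\rceil}$, and the $r_i$ are nondecreasing by (12). The function $D_3=\sum_te_t^\beta-ML'$ then equals $\kappa\sum_j(r_{2j}-r_{2j-1})$. It is nonnegative, and it vanishes exactly when the commitment encodes a chain.

On all commitments these functions are integral, with $D_1\ge0$ and $|D_2|,|D_3|\le T$. Hence $D=(2T+1)^2D_1+(2T+1)D_2+D_3$ has the required property. □

### 4.3 Ramping Rate Constraints

We next construct reference outputs that always ramp at full speed. The slack in (4) then measures how much the deviation from the reference changes.

**Proposition 6.** *There are numbers $\hat p_t^k$, $k\in\{\alpha,\beta\}$, and a linear function $\Gamma$ of $(e,p)$ with the following property. Put $\xi_t^k=p_t^k-\hat p_t^ke_t^k$ and $\xi_t=\xi_t^\alpha+\xi_t^\beta$. For every commitment that encodes a chain,*

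- *(a) the outputs $p_t=\hat p_t^{k_t}+\xi$ satisfy (3)–(4) for every constant $\xi\in[0,R]$;*
- *(b) all outputs satisfying (3)–(4) have $|\xi_t|\le\bar P$ and $\Gamma=\sum_{t<T}|\xi_{t+1}-\xi_t|$.*

*Proof.* We set $\hat p_t^k=P_0+o_t^k$ and define the offsets in time order, starting from $o_1^\alpha=0$. We also define directions $\eta_t^k\in\{-1,+1\}$.

*Case 1: time $t$ lies in no window.* Periods $t$ and $t+1$ have the same single allowed configuration $k$. Put $o_{t+1}^k=\gamma_k(o_t^k)$. Let both $\eta_t^\alpha$ and $\eta_t^\beta$ be the sign of this move.

*Case 2: window $i$ leads from $k$ to $k'$.* Let $\bar o=o_{\tau_i}^k$. Writing $\gamma^s$ for the $s$-th iterate, put
$$\begin{aligned}o_t^k&=\bar o+\gamma_k^{\,t-\tau_i}(0),&&\tau_i\le t<\tau_i',\\ o_t^{k'}&=\bar o+\mathrm{RU}^{a(k,k')}-\mathrm{RU}_{k'}+\gamma_{k'}^{\,t-\tau_i}(0),&&\tau_i<t\le\tau_i'.\end{aligned}$$
Let $\eta_t^k$ be the sign of $\gamma_k^{\,t-\tau_i+1}(0)-\gamma_k^{\,t-\tau_i}(0)$, and define $\eta_t^{k'}$ likewise. At a permitted time $t$, the number $t-\tau_i$ is a multiple of $\kappa$. There both directions are $+1$, and $o_{t+1}^{k'}-o_t^k=\mathrm{RU}^{a(k,k')}$.

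All remaining offsets are set to zero.

At the first window, $\bar o\in\mathcal I_\alpha$. If $\bar o\in\mathcal I_k$ at some window, then the offset at its end lies in $(-R,3R)$. At least $n_0$ steps of Case 1 follow, so the next window starts in $\mathcal I_{k'}$. By induction, all offsets lie in $(-R,5R)$.

Now take an encoding commitment and let $a=a(k_t,k_{t+1})$. By construction, $\eta_t^{k_t}$ and $\eta_t^{k_{t+1}}$ have a common value $\eta_t$. The reference output changes by $\mathrm{RU}^a$ if $\eta_t=+1$ and by $-\mathrm{RD}^a$ if $\eta_t=-1$. Together with (A2), this proves (a) and the bound on $|\xi_t|$. It also shows that (4) implies $\eta_t(\xi_t-\xi_{t+1})\ge0$. Therefore
$$\Gamma=\sum_{t<T}\ \sum_{k\in\{\alpha,\beta\}}\eta_t^k\big(\xi_t^k-\xi_{t+1}^k\big)$$
equals $\sum_{t<T}\eta_t(\xi_t-\xi_{t+1})=\sum_{t<T}|\xi_{t+1}-\xi_t|$. □

### 4.4 Valid Inequalities That Encode Pairwise Functions

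A *pairwise function* has the form $F(u)=\sum_{i<j}F_{ij}(u_i,u_j)$, where the $F_{ij}$ are integer tables. Let $\|F\|$ be the sum of the absolute values of all table entries. We show that each such function gives a tight valid inequality $\Phi_F\ge\min_uF(u)$ for the unit.

**Proposition 7.** *Assume (6). There are points $\chi(u)\in\mathcal Q(T,L)$, one for each $u\in\{0,\dots,N-1\}^\ell$, with the following property. For every pairwise function $F$ there is an affine function $\Phi_F$ of $(e,p,\Theta)$, with a positive coefficient on $\Theta$, such that*
$$\Phi_F(\chi(u))=F(u)\quad\forall u,\qquad\qquad\min_{\mathcal Q(T,L)}\Phi_F=\min_uF(u).$$
*Its coefficients have absolute value at most $(1+\|F\|)(TB^\ell)^{O(1)}$. They can be computed in time polynomial in $T$ and the length of the tables.*

*Proof.* Subtract from $\Theta$ the tangents of the cost curves at the reference outputs:
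$$\Theta^\circ=\Theta-\mathrm{SC}_0-\sum_t\sum_{k\in\{\alpha,\beta\}}\Big(\phi^k(\hat p_t^k)\,e_t^k+(\phi^k)'(\hat p_t^k)\,\xi_t^k\Big).$$
For an encoding commitment, (5) reads $\Theta^\circ\ge\sum_tq^{k_t}\xi_t^2$. By Proposition 5 and (A3), the total curvature $\sum_tq^{k_t}$ is the positive constant
$$\bar q=q^\beta ML'+q^\alpha(T-ML').$$

For $r\in V_j$, let $t(j,r)=(2j-1)L'+\kappa r$, and define
$$J_{j,r}=e^\beta_{t(j,r)+1}-e^\beta_{t(j,r)},\qquad\tilde J_{j,r}=\xi^\beta_{t(j,r)+1}-\xi^\beta_{t(j,r)}.$$
If the commitment encodes $v$, then $J_{j,r}$ is the indicator of $v_j=r$. With $\mu=B^\ell/R$, put
$$\Psi=\frac{\mu^2}{\bar q}\,\Theta^\circ+\sum_j\sum_{r\in V_j}\big(f_j(r)J_{j,r}+\mu\tilde f_j(r)\tilde J_{j,r}\big).$$

Suppose that the commitment encodes $v$. If all $\xi_t$ equal $\xi$ and (5) is tight, then $\tilde J_{j,r}=\xi J_{j,r}$ and $\Psi=G(v,\mu\xi)$. For arbitrary feasible outputs, Proposition 6(b) gives $|\xi_t-\xi_1|\le\Gamma$ and $\xi_t^2\ge\xi_1^2-2\bar P\,\Gamma$. Hence
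$$\Psi+\Lambda_1\Gamma\ge G(v,\mu\xi_1),\qquad\text{where }\Lambda_1=2\mu^2\bar P+2\mu\sum_{j,r}|\tilde f_j(r)|.\tag{13}$$

On $\mathcal Q(T,L)$, the variables $e$ and $p$ are bounded and $\Theta\ge-O(T)$. So we can compute $\Lambda_2=(TB^\ell)^{O(1)}$, with $\Lambda_2\ge1$, such that $\Psi+\Lambda_1\Gamma\ge1-\Lambda_2$ on all of $\mathcal Q(T,L)$. Let
$$\Phi=\Psi+\Lambda_1\Gamma+\Lambda_2D.$$

Say that a feasible point *carries* $u$ if it encodes a chain whose main variables define $y(u)$. There are three cases.

*Case 1: the point encodes no chain.* Then $D\ge1$, so $\Phi\ge1$.

*Case 2: the point encodes a chain but carries no $u$.* Then $\Phi\ge1$ by (13) and Propositions 4 and 3(b).

*Case 3: the point carries some $u$.* Then $\Phi\ge0$ by (13) and Propositions 4 and 3(a).

To define $\chi(u)$, encode the chain that extends $y(u)$ with equality in Proposition 4. Take the constant deviation $\xi=X(y(u))/\mu\in[0,R]$, and make (5) tight. This point is feasible by Propositions 5 and 6(a), and $\Phi(\chi(u))=0$.

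It remains to read the labels. For $i<j$, let $g$ be the index with $S_g=\{i,j\}$. By (8),
$$y_g(u)=(u_i+u_j)+2N(iu_i+ju_j).$$
Since $u_i+u_j<2N$, this number determines $u_i+u_j$ and $iu_i+ju_j$, and hence the pair $(u_i,u_j)$. So for each pair $(s,s')$, one of the functions $J$ attached to main variable $g$ is the indicator of $(u_i,u_j)=(s,s')$ at every point that carries a label vector $u$. Call it $J_{ij}^{ss'}$. It lies in $[-1,1]$ on all of $\mathcal Q(T,L)$. Put
$$\Phi_F=(2\|F\|+1)\,\Phi+\sum_{i<j}\sum_{s,s'}F_{ij}(s,s')\,J_{ij}^{ss'}.$$
In Cases 1 and 2 we have $\Phi_F>\|F\|\ge\min_uF(u)$. In Case 3 we have $\Phi_F\ge F(u)$, with equality at $\chi(u)$.

Finally, there are at most $T$ pairs $(j,r)$, since the times $t(j,r)$ are distinct, and $\log B^\ell=O(\log^2T)$ by (6). The bounds on the coefficients and on the computing time now follow from the explicit formulas. □

### 4.5 Running Time

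**Theorem 2.** *Fix a ramp-coupled unit. Consider its self-scheduling problem in which $T$, $L$, the coefficients $b_t^k,c_t^k$ and one constant price are the input, while all other data are those of $\mathcal Q(T,L)$. This problem has no polynomial algorithm unless $\mathrm{FPT}=\mathrm W[1]$. Under ETH, it cannot be solved in time $T^{o(\log T)}$ times a polynomial in the input length.*

*Proof.* Write the function of Proposition 7 as
$$\Phi_F=\theta_0\Big(\Theta+\sum_{t,k}\big(\tilde b_t^kp_t^k+\tilde c_t^ke_t^k\big)\Big)+\text{constant},\qquad\theta_0>0.$$
Minimizing it is the self-scheduling problem with a constant price $\lambda$ and cost curves $\phi^k(p)+(\tilde b_t^k+\lambda)p+\tilde c_t^k$. For large $\lambda$ these curves are increasing, as required in [8]. Choosing equality in (6), we can thus minimize any pairwise function by solving one instance with $T=O(2^\ell\ell^4N^4)$.

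Given a graph on $N$ vertices, let $F_{ij}(u_i,u_j)$ be $0$ if $u_i$ and $u_j$ are adjacent and $1$ otherwise. Then $\min F=0$ exactly when the graph has a clique of size $\ell$. A polynomial algorithm would decide this in time $2^{O(\ell)}N^{O(1)}$, which implies $\mathrm{FPT}=\mathrm W[1]$ [6].

Given a graph on $n$ vertices, split the vertices into $\ell=\lceil\sqrt n\rceil$ groups of size at most $\ell$. Take $N=3^\ell$, and let $u_j$ specify a three-colouring of group $j$. Let $F_{ij}$ be $0$ if the colouring of groups $i$ and $j$ together is proper, and $1$ otherwise. Then $\min F=0$ exactly when the graph is three-colourable. Here $T=2^{\Theta(\sqrt n)}$, so $T^{o(\log T)}=2^{o(n)}$. Deciding three-colourability in this time contradicts ETH [16]. □

**Remark 2.** By Theorem 1, the problem is not NP-hard unless every problem in NP can be solved in quasi-polynomial time. Under ETH it is therefore neither polynomially solvable nor NP-hard.

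### 4.6 Size of Exact and Approximate Formulations

We use the following result, which is Main Theorem 4 of [21] with approximation factor two.

**Stable set bound (Pelleriti and Pokutta).** *There is $c_1>0$ such that, for every sufficiently large $n$, some graph on $n$ vertices has the following property. Let $\mathcal P$ be defined by linear equations and a linear matrix inequality. Suppose that there are a point $p_S\in\mathcal P$ for every stable set $S$ and an affine function $A_w$ for every $w\in\{0,1\}^n$ such that*
$$A_w(p_S)=w(S)\quad\forall S,\qquad\qquad A_w\le2\,\mathrm{OPT}_w\ \text{ on }\mathcal P,$$
*where $\mathrm{OPT}_w$ is the maximum weight of a stable set. Then the matrix has order at least $\exp(c_1n)$.*

**Theorem 3.** *For every ramp-coupled unit there are constants $c,C>0$ such that the following hold for all sufficiently large $T$ and all $L$ with $(\log T)^4\le L\le T^{1/4}$.*

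- *(a) Every semidefinite formulation of $\operatorname{conv}\mathcal Q(T,L)$ has size at least $T^{c\log L}$.*
- *(b) If $0<\varepsilon\le T^{-C}$, every semidefinite formulation of an $\varepsilon$-relaxation of $\mathcal Q(T,L)$ has size at least $\min\{1/\varepsilon,\ L^{\log L}\}^c$.*

*Proof.* Suppose that (6) holds with $N$ a power of two, and let $n=\ell\log N$. Take the graph from the stable set bound and split its vertices into $\ell$ groups of size $\log N$. A label vector $u$ then specifies a vertex set $U$. For $w\in\{0,1\}^n$, put
$$F_w(u)=(\text{number of edges inside }U)-w(U).$$
This is a pairwise function with $\|F_w\|\le\ell^2N^2n^2$. It equals $-w(U)$ when $U$ is stable. Deleting one end of each edge inside $U$ shows that $\min F_w=-\mathrm{OPT}_w$.

Let $\mathcal K\supseteq\mathcal Q(T,L)$ have a semidefinite formulation, and suppose that
$$\inf_{\mathcal K}\Phi_{F_w}\ge-\mathrm{OPT}_w-1\qquad\forall w.\tag{14}$$
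For a stable set $S$ with label vector $u$, let $p_S$ be a preimage of $\chi(u)$ in the formulation. Put $A_0=0$. For $w\ne0$, let $A_w$ be $-\Phi_{F_w}$ composed with the affine map of the formulation. Since $\mathrm{OPT}_w\ge1$ for $w\ne0$, the stable set bound applies. The formulation therefore has size at least $\exp(c_1n)$.

For part (a), inequality (14) holds by Proposition 7. Take $\ell=\lfloor\frac12\log T\rfloor$, and let $N$ be the largest power of two with $2C_0N^2\le\sqrt L$. Since $\ell^2\le\sqrt L$, we have $C_0Y\le L$ and $C_02^\ell YL\le2^\ell L^2\le T$. Thus (6) holds, and $n=\Omega(\log T\log L)$.

For part (b), take $N=2^\ell$ with $\ell\le\frac14\log L$. Then (6) holds for large $T$. The coefficients of $\Phi_{F_w}$ are at most $T^{C_1}2^{C_1\ell^2}$ in absolute value, for a constant $C_1$. Put $C=2C_1$ and
$$\ell=\left\lfloor\min\left\{\tfrac14\log L,\ \sqrt{\log(1/\varepsilon)/C}\right\}\right\rfloor .$$
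Then $\varepsilon\,T^{C_1}2^{C_1\ell^2}\le1$, so every $\varepsilon$-relaxation satisfies (14). Moreover, $n=\ell^2=\Omega(\min\{\log^2L,\log(1/\varepsilon)\})$, which tends to infinity with $T$. □

**Remark 3.** For second-order cone formulations, part (a) does not depend on [21]. On the face $\Phi=0$ of $\operatorname{conv}\mathcal Q(T,L)$, every product of two bits of $u$ is a linear combination of the functions $J_{ij}^{ss'}$. This face therefore maps onto the correlation polytope $\operatorname{conv}\{bb^{\mathsf T}:b\in\{0,1\}^n\}$. By Fawzi and Parrilo [9, Theorem 1], that polytope requires at least $(9/7)^{n/2}/\sqrt7$ three-dimensional second-order cones.

The usual piecewise linear approximation of the costs gives a converse to part (b).

**Proposition 8.** *For $0<\varepsilon\le1$, the set $\mathcal Q(T,L)$ has an $\varepsilon$-relaxation with a linear formulation of size $O(T^2L^{|\mathcal U|}/\varepsilon)$.*

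*Proof.* Choose $\Delta=\Theta(\sqrt{\varepsilon/T})$ so that all output and ramping limits are multiples of $\Delta$ and $T\Delta^2\max_kq^k\le4\varepsilon$. Let $\mathcal Q_\Delta$ consist of the feasible points whose outputs are multiples of $\Delta$. Their schedules are the paths of an acyclic network with $O(TW\Delta^{-2})$ arcs. Unit flows in this network give a linear formulation of $\operatorname{conv}\mathcal Q_\Delta$ of the stated size.

Let $\mathcal K$ be this hull with $\Theta$ lowered by $\varepsilon$. Its error is at most $\varepsilon$, so it remains to show that $\mathcal K$ contains every feasible point $(z,p,\Theta)$. Draw a single number $\zeta$ uniformly from $[0,1)$, and replace every $p_t$ by $\Delta\lfloor p_t/\Delta+\zeta\rfloor$. This rounding is monotone and commutes with shifts by multiples of $\Delta$, so it preserves (3)–(4). Each rounded output has mean $p_t$ and variance at most $\Delta^2/4$. The expected cost thus rises by at most $\varepsilon$, and $(z,p,\Theta+\varepsilon)\in\operatorname{conv}\mathcal Q_\Delta$. □

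For $L=\lfloor T^{1/4}\rfloor$ and $T^{-\log T}\le\varepsilon\le T^{-C}$, the smallest semidefinite $\varepsilon$-relaxation therefore has size $(1/\varepsilon)^{\Theta(1)}$. In this range, piecewise linear approximation is optimal up to the constant in the exponent, and a size polynomial in $T$ and $\log(1/\varepsilon)$ is impossible.

## 5 Conclusions

For a fixed state transition graph, a combined-cycle unit with convex quadratic costs can be scheduled exactly in quasi-polynomial time, and in polynomial time if its cost curves are time-invariant. For ramp-coupled units with growing min-up/-down times and time-varying curves, the order of the exponent is optimal under ETH. For such units, even with time-invariant curves, no polynomial-size system of additional variables and linear or semidefinite constraints completes the edge-based formulation to its convex hull.

The lower bounds are asymptotic and concern exact or highly accurate solutions. They do not conflict with the good performance reported in [8] for 48 and 96 periods. Two questions remain open. We do not know whether an exact formulation of size $T^{O(\log L)}$ exists. We also do not know whether, for time-invariant curves, the projection of the hull onto total outputs and cost has a compact formulation.
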